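# When BFGS keeps orthogonality in finite precision: a two-sided backward error analysis for quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the BFGS and conjugate gradient (CG) methods generate the same points on a strictly convex quadratic. In computation, CG loses orthogonality while BFGS often does not. We explain this difference for BFGS, and for L-BFGS before any pair is discarded. Let $A$ be the Hessian and $H_0$ the initial inverse Hessian approximation. If the local errors are below an inverse polynomial bound, the error norms of BFGS equal those of exact CG for a matrix whose spectrum is a small perturbation of that of $H_0A$, plus a single extra cluster at 1. Conversely, every such CG history is produced by BFGS with small local errors. If $H_0\succeq\frac12A^{-1}$, orthogonality and $n$-step termination hold up to a polynomial multiple of the local errors, and the constant $\frac12$ is sharp. For smaller $H_0$ we bound the delay in termination, with a nearly matching worst-case lower bound when $H_0\preceq\frac12A^{-1}$. The upper bounds hold for three standard floating point implementations. The Dai–Kou CG method, in contrast, can amplify one local error exponentially at condition number 4.

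**Keywords** BFGS method · Conjugate gradient algorithm · Loss of orthogonality · Backward error · Quadratic termination

**Mathematics Subject Classification** 90C53 · 65F10 · 65G50

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx, \tag{1}$$

where $A$ is symmetric positive definite. Its solution is $x^*$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\|v\|_A^2=v^TAv$. Norms without a subscript are Euclidean or spectral.

The BFGS method searches along $d_k=-H_kg_k$, where $H_0$ is symmetric positive definite and

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{2}$$

The CG method of Dai and Kou [2] searches along

$$d_{k+1}=-g_{k+1}+\Big(\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}\Big)d_k,\qquad d_0=-g_0. \tag{3}$$

With exact line searches on (1), BFGS reproduces CG preconditioned by $H_0$ [4]. So does L-BFGS [5]. These methods terminate within $n$ steps, and rescaling $H_0$ does not change their iterates.

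Hager and Zhang [3] found ill-conditioned quadratics on which computed CG quickly loses orthogonality and slows down, while unscaled L-BFGS does neither. They built a limited memory CG method on this observation. Liu, Liu and Dai [1] followed the same idea. Their algorithm monitors orthogonality and, when it is lost, runs a dense BFGS-type iteration in a small subspace. Both papers prove global convergence. Neither proves that the quasi-Newton iteration has the numerical property for which it was chosen.

The CG side of the observation is well understood. Building on Paige [6], Greenbaum [7] showed that computed CG behaves like exact CG for a larger matrix, in which *every* eigenvalue is replaced by a cluster. Bounds that spend one iteration on each outlying eigenvalue therefore fail in finite precision [8]; see also [9].

Less is known for BFGS. The classical $n$-step convergence results [10, 11] are asymptotic, and we know of no bound on their constants that is polynomial in $n$. Termination with skipped updates was proved in exact arithmetic in [12]. Powell [13] examined the numerical effects of a badly scaled initial matrix. Xie, Byrd and Nocedal [14] proved convergence to a neighborhood of the solution for a modified method with noisy evaluations. Jin, Jiang and Mokhtari [15] gave explicit rates under inexact line searches. To our knowledge, three questions have remained open:

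(i) What is the counterpart of Greenbaum's theorem for BFGS?

(ii) When does computed BFGS keep orthogonality and $n$-step termination?

(iii) How long can termination be delayed otherwise?

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M=A^{1/2}H_0A^{1/2}$, and put

$$\lambda_-=\min\{1,\lambda_{\min}\},\quad \lambda_+=\max\{1,\lambda_{\max}\},\quad \kappa=\frac{\lambda_+}{\lambda_-},\quad D=\prod_{i=1}^n\max\Big\{1,\frac1{\lambda_i}-1\Big\}.$$

Thus $\kappa$ is the condition number of the spectrum with the point 1 adjoined. We call the local error of a step its *defect* (Sect. 2.1). Our answers are as follows.

1. For $N$ steps with relative defects at most $\delta\le1/(400N^2\kappa^3)$, the error norms of BFGS are exactly those of CG for a matrix close to $M\oplus I$. A converse also holds (Theorems 3.1 and 3.2). Local errors thus create additional eigenvalues only near 1.
2. If $\lambda_{\min}\ge\frac12$ and the absolute defects are at most $\Delta$, then $\|x_n-x^*\|_A\le500n^3\kappa^4\Delta$. A bound of the same form controls orthogonality (Theorem 3.4). No polynomial bound on this error holds with a smaller constant than $\frac12$ (Theorem 4.1), or for the method (3) (Proposition 4.3).
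3. For any $H_0$ and small $\delta$, the relative error after $N=n+r$ steps is at most $3D(400N^2\kappa^4\delta)^r$ (Theorem 3.3). For generic problems with $\lambda_{\max}\le\frac12$, Theorem 4.2 gives a corresponding worst-case lower bound.

Theorem 3.5 transfers the upper bounds to floating point arithmetic. For convex functions with Lipschitz Hessian and $H_0\succeq\frac12\nabla^2f(x^*)^{-1}$, it also gives a local $n$-step quadratic estimate with a polynomial constant.

Our main device adds one coordinate per iteration. It adapts Sheffield's interpretation of modified Gram–Schmidt, which was developed by Björck and Paige [16] and later used for GMRES [17] and the Lanczos process [18].

Section 2 describes the error model and this lifting. Section 3 proves the equivalence and the upper bounds. Section 4 treats sharpness and the comparison with CG, and Sect. 5 concludes.

## 2 The perturbed BFGS iteration

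### 2.1 Runs and defects

We use the coordinates $e=A^{1/2}(x-x^*)$. In them the Hessian is $I$, the initial matrix is $M$, and $g_k=e_k$, $y_k=s_k=e_{k+1}-e_k$. Also $\|e_k\|=\|x_k-x^*\|_A$.

A *run* is any sequence $e_0,\dots,e_N$ in $\mathbb R^n$. Put $u_k=-s_k/\|s_k\|$, with $u_k=0$ if $s_k=0$, and $\Pi_k=I-u_ku_k^T$. Applying (2) exactly to the steps of the run gives

$$M_0=M,\qquad M_{k+1}=\Pi_kM_k\Pi_k+u_ku_k^T=I+\Pi_k(M_k-I)\Pi_k. \tag{4}$$

Hence $\lambda_-I\preceq M_k\preceq\lambda_+I$. The BFGS step from $e_k$ with exact line search is

$$s_k^*=-(e_k^Tu_k^*)u_k^*,\qquad u_k^*=M_ke_k/\|M_ke_k\|,$$

with $s_k^*=0$ if $e_k=0$. The *defect* of step $k$ is $\Delta_k=\|s_k-s_k^*\|$. A run is a *$\delta$-run* if $e_k\ne0$ and $\Delta_k\le\delta\|e_k\|$ for all $k<N$.

For a positive definite matrix $X$, define

$$\mathcal E_k(X,z)=\min\{\|p(X)z\|:\ \deg p\le k,\ p(0)=1\}.$$

This is the energy norm of the error after $k$ steps of exact CG. We shall use the elementary inequality

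$$\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|w\|}. \tag{5}$$

**Lemma 2.1** *Let $e_k\neq0$, $\Delta_k\le\delta\|e_k\|$ and $\kappa\delta\le\frac18$. Put $\tau_k=u_k^Te_{k+1}/u_k^Te_k$ and $\sigma_k=(1-\tau_k^2)^{1/2}$. Then $\|e_{k+1}\|\le\|e_k\|$ and*

$$\|u_k-u_k^*\|\le2\sqrt\kappa\,\delta,\qquad|\tau_k|\le4\kappa\delta,\qquad\min\{\|s_k\|,\ \sigma_ku_k^Te_k\}\ge\frac{\|e_k\|}{2\sqrt\kappa}.$$

*Proof* Let $c=\|s_k^*\|=e_k^Tu_k^*$. Since $\|M_ke_k\|^2\le\lambda_+e_k^TM_ke_k$, we have $c\ge\|e_k\|/\sqrt\kappa$. The first bound follows from (5). Consequently $|u_k^Te_k-c|\le2\kappa\delta c$, and also $|\,\|s_k\|-c\,|\le\kappa\delta c$.

Since $u_k^Te_{k+1}=u_k^Te_k-\|s_k\|$ and $u_k^Te_k\ge\frac34c$, we get $|\tau_k|\le4\kappa\delta\le\frac12$. The third bound follows. Finally, $\|e_{k+1}\|^2=\|e_k\|^2-(\sigma_ku_k^Te_k)^2$. □

### 2.2 Sources of small defects

**Algorithm 1** (BFGS for problem (1))

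- Step 0. Given $x_0$ and $H_0$, set $k=0$.
- Step 1. Evaluate $g_k=Ax_k-b$. If $k>0$, form $s_{k-1}$ and $y_{k-1}$ as differences.
- Step 2. Compute $d_k=-H_kg_k$ by (a) the two-loop recursion with all $k$ pairs, (b) the dense update (2), or (c) the dense update of $B_k=H_k^{-1}$ and a Cholesky solve.
- Step 3. Set $x_{k+1}=x_k-(g_k^Td_k/d_k^TAd_k)d_k$, increase $k$ and return to Step 1.

During the first $N$ steps, version (a) is L-BFGS with fixed $H_0$ and memory at least $N-1$. The subspace iteration of [1] is a modification of version (c). We consider two situations.

**(F)** Algorithm 1 is executed in the standard floating point model [19], with unit roundoff $\mathrm{eps}$ and without overflow or underflow. The spectra of $A$ and $H_0$ lie in $[1/K,K]$, so $\kappa\le K^4$. Put $R=\|x^*\|_A+\|e_0\|$, $\omega=\mathrm{eps}\,R$ and $\Theta=2nNK$.

**(N)** BFGS is applied in exact arithmetic, with exact line searches, to a convex $C^2$ function with minimizer $x^*$ and $A=\nabla^2f(x^*)\succ0$. Assume $L\|e_0\|\le\frac14$, where

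$$\|A^{-1/2}\nabla^2f(x)A^{-1/2}-I\|\le L\|x-x^*\|_A\quad\text{for all }x.$$

Put $\omega=L\|e_0\|^2$ and $\Theta=2N\kappa$.

In (N) we have $\frac14\|e\|^2\le f-f(x^*)\le\frac34\|e\|^2$ on the ball $\|e\|\le2\|e_0\|$. By convexity this ball contains the initial level set. Hence $\|e_k\|\le\sqrt3\|e_j\|$ for $j\le k$, and the gradient at $e_k$ differs from $e_k$ by at most $2\omega$.

**Lemma 2.2** *There is an absolute constant $C$ with the following property in both situations. If $k<N$ and $\|e_j\|>\Theta^{2C}\omega$ for all $j\le k$, then step $k$ is well defined and $\Delta_k\le\Theta^C\omega$.*

*Proof* Write $X\lesssim Y$ if $X\le\Theta^cY$ for an absolute constant $c$ independent of $C$ and $k$. We use induction on $k$. If $C$ is large, Lemma 2.1 applies to all earlier steps. Thus $\|e_k\|\le\|e_j\|\le\|e_0\|$ and $\|e_k\|\lesssim\|s_j\|$ for $j<k$.

Put $\xi=\omega/\|e_k\|\le\Theta^{-2C}$. In (F) we have $\mathrm{eps}\le\xi$ and $\|x_j\|_A\le R$, and the change of coordinates alters norms by factors $\lesssim1$.

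The gradient used at step $j\le k$ differs from $e_j$ by $\lesssim\omega$. So both vectors of the $j$th stored pair equal $s_j$ up to a relative error $\lesssim\xi$. Their computed inner product, which is the divisor in (2), equals $\|s_j\|^2$ up to a relative error $\lesssim\xi$.

In version (b), the computed matrices $\widehat M_j$ therefore satisfy

$$\widehat M_{j+1}-M_{j+1}=\Pi_j(\widehat M_j-M_j)\Pi_j+F_j,\qquad\|F_j\|\le\xi'(1+\|\widehat M_j\|),$$

with $\xi'\lesssim\xi$. For large $C$ we have $N\xi'\le1$, and so

$$\|\widehat M_k-M_k\|\le(1+\lambda_+)\big((1+\xi')^k-1\big)\lesssim\xi.$$

In version (c), let $\widehat M_j$ be the inverse of the computed matrix. While $\|\widehat M_j-M_j\|\le\lambda_-/2$, both $\widehat M_j$ and its inverse have norm $\lesssim1$. The error in one update of $B_j$ is then an error $\lesssim\xi$ in one update of its inverse. The same recurrence applies, and for large $C$ it maintains the bound $\lambda_-/2$. The Cholesky solve is backward stable [19, Ch. 10].

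Version (a) computes $M_ke_k=v_k$ from

$$q_k=e_k,\quad q_j=\Pi_jq_{j+1};\qquad v_0=Mq_0,\quad v_{j+1}=\Pi_jv_j+u_ju_j^Tq_{j+1}.$$

Each stage commits an error of at most $\xi'$ times the sum of the norms of its inputs, with $\xi'\lesssim\xi$. Within each loop, earlier errors are multiplied only by orthogonal projectors. Summing as above, first over the $q_j$ and then over the $v_j$, gives errors $\lesssim\xi\|e_k\|$.

In every version the computed direction is thus $-M_ke_k$ up to an error $\lesssim\xi\|e_k\|$. By (5), the minimizer of $\|e\|$ on the search line is within $\lesssim\omega$ of $e_k+s_k^*$. The point $e_{k+1}$ is within $\lesssim\omega$ of that minimizer. This follows in (F) from the rounding bounds for Step 3, and in (N) from the gradient estimate at $e_{k+1}$. Hence $\Delta_k\lesssim\omega$, which closes the induction for large $C$. □

### 2.3 The lifting

Identify $\mathbb R^n$ with the first $n$ coordinates of a larger space, and let $\widetilde M=M\oplus I$.

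**Lemma 2.3** *Let $J_k$ be an isometry from $\mathbb R^n$ into this space. Let $a_k$ be a unit vector orthogonal to $\mathbb R^n$ and to $\operatorname{ran}J_k$. For a unit vector $u_k\in\mathbb R^n$ and $|\tau_k|<1$, put $\sigma_k=(1-\tau_k^2)^{1/2}$ and*

$$Q_k=\Pi_k+\tau_ku_ku_k^T,\quad w_k=\sigma_kJ_ku_k-\tau_ka_k,\quad J_{k+1}=J_kQ_k+\sigma_ka_ku_k^T. \tag{6}$$

*Then $J_{k+1}$ is an isometry and $w_k$ is a unit vector orthogonal to its range. Together, this range and $w_k$ span $\operatorname{ran}J_k\oplus\operatorname{span}\{a_k\}$. Moreover,*

$$(I-w_kw_k^T)J_k=J_{k+1}Q_k,\qquad J_{k+1}^T(\widetilde M-I)J_{k+1}=Q_kJ_k^T(\widetilde M-I)J_kQ_k. \tag{7}$$

*Proof* The maps $J_k$ and $J_{k+1}$ agree on $u_k^\perp$. The pair $w_k,\ J_{k+1}u_k$ is a rotation of the orthonormal pair $J_ku_k,\ a_k$, and $J_ku_k=\sigma_kw_k+\tau_kJ_{k+1}u_k$. This proves everything except the last identity, which follows from $(\widetilde M-I)a_k=0$. □

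We always take $J_0$ to be the inclusion. Both $Q_j$ and $\Pi_j$ are contractions, and $\|M-I\|\le\lambda_+$. Comparing (7) with (4) therefore gives

$$\|J_k^T\widetilde MJ_k-M_k\|\le2\lambda_+\sum_{j<k}|\tau_j|. \tag{8}$$

Below, $\mathcal W_k=\operatorname{span}\{w_0,\dots,w_{k-1}\}$, $P_k$ is the orthogonal projector onto $\mathcal W_k^\perp$, and $z_0=(e_0,0)$.

## 3 Convergence analysis

We first prove the two directions of the equivalence.

**Theorem 3.1** *Let $e_0,\dots,e_N$ be a $\delta$-run with $400N^2\kappa^3\delta\le1$. There is a symmetric positive definite matrix*

$$M'=(M\oplus I_N)+E,\qquad\|E\|\le200N^2\kappa^3\delta\,\lambda_-,$$

*such that $\|e_k\|=\mathcal E_k(M',z_0)$ for $0\le k\le N$.*

*Proof* The proof has three steps.

I. *Lifting the run.* Take $u_k,\tau_k$ from Lemma 2.1, let $a_k$ be coordinate vector number $n+k+1$, and apply (6). The vectors $w_k$ are orthonormal. The orthogonal sum $\operatorname{ran}J_k\oplus\mathcal W_k$ is the span of the first $n+k$ coordinate vectors, which is invariant under $\widetilde M$.

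Put $z_k=J_ke_k$, so that $\|z_k\|=\|e_k\|$. Since $e_{k+1}=Q_ke_k$, identity (7) gives

$$z_k=P_kz_0,\qquad z_k-z_{k+1}=c_kw_k,\qquad c_k=\sigma_ku_k^Te_k\ge\frac{\|z_k\|}{2\sqrt\kappa}. \tag{9}$$

Let $\delta_k=\max_{j\le k}\Delta_j/\|e_j\|\le\delta$. By the invariance just noted, $P_k\widetilde Mz_k=J_k(J_k^T\widetilde MJ_k)e_k$. Hence

$$P_{k+1}\widetilde Mz_k=J_{k+1}Q_k(J_k^T\widetilde MJ_k)e_k.$$

Lemma 2.1 gives $\|Q_ku_k^*\|\le\|u_k^*-u_k\|+|\tau_k|\le6\kappa\delta_k$. With (8) we obtain, for $k<N$,

$$\|P_{k+1}\widetilde Mz_k\|\le(6+8k)\kappa\lambda_+\delta_k\|z_k\|\le\eta_k\|z_k\|,\qquad\eta_k=8N\kappa\lambda_+\delta_k. \tag{10}$$

II. *A symmetric correction.* Let the columns of $Y$ be an orthonormal basis of $\mathcal W_N^\perp$, and put

$$Z=\big[\,z_0/\|z_0\|,\ \dots,\ z_{N-1}/\|z_{N-1}\|,\ Y\,\big].$$

We have $w_k=(z_k-z_{k+1})/c_k$ and $z_N\in\operatorname{ran}Y$. So $Z$ is invertible, and its columns after $z_k/\|z_k\|$ span $\mathcal W_{k+1}^\perp$. The same relations express $Z^{-1}[w_0,\dots,w_{N-1},Y]$ as a diagonal matrix plus a matrix with mutually orthogonal columns. By (9), each has norm at most $2\sqrt\kappa$. Thus $\|Z^{-1}\|\le4\sqrt\kappa$.

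Let $O$ consist of the off-diagonal entries of $Z^T\widetilde MZ$ that lie in its first $N$ rows or columns, with zeros elsewhere. Consider the column of $O$ belonging to $z_k$. By (10), symmetry and the monotonicity of $\eta_k$, each of its first $N$ entries has modulus at most $\eta_k$. Its remaining block has norm at most $\eta_k$. As its diagonal entry is zero, this column has norm at most $\sqrt N\eta_k$. Hence $\|O\|\le\sqrt2N\eta_{N-1}$.

Set $E=-Z^{-T}OZ^{-1}$. Then

$$\|E\|\le128\sqrt2\,N^2\kappa^2\lambda_+\delta\le200N^2\kappa^3\delta\lambda_-\le\lambda_-/2,$$

so $M'$ is positive definite. Since $\|e_k\|$ is nonincreasing, we also have

$$\|Ez_k\|\le4\sqrt{\kappa N}\,\eta_k\|z_k\|\le32(N\kappa)^{3/2}\lambda_+\max_{j\le k}\Delta_j\qquad(k<N). \tag{11}$$

III. *Identification with CG.* By construction, $z_0,\dots,z_N$ are mutually $M'$-orthogonal and $M'z_k\in\mathcal W_{k+1}$ for $k<N$. Also $M'z_k\notin\mathcal W_k$, because $z_k\perp\mathcal W_k$ and $z_k^TM'z_k>0$. As $z_k\in z_0+\mathcal W_k$, induction gives

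$$\mathcal W_k=M'\operatorname{span}\{z_0,\dots,z_{k-1}\}=\operatorname{span}\{M'z_0,\dots,(M')^kz_0\}. \tag{12}$$

Therefore $\|e_k\|=\|P_kz_0\|=\mathcal E_k(M',z_0)$. □

**Theorem 3.2** *Let $M'=(M\oplus I_r)+E$ be symmetric, with $\|E\|\le\xi\lambda_-$ and $\xi\le\frac14$. Suppose $\mathcal E_{N-1}(M',z_0)>0$. Then there is a $(10N\kappa\xi)$-run in $\mathbb R^n$, starting at $e_0$, with $\|e_k\|=\mathcal E_k(M',z_0)$ for $0\le k\le N$.*

*Proof* Appending an identity block to $M'$, we may assume $r\ge N$. Exact CG generates $z_k=P_kz_0$ and the orthonormal vectors $w_k=P_kM'z_k/\|P_kM'z_k\|$. We construct $e_k$ and isometries $J_k$ such that

$$z_k=J_ke_k,\qquad P_k\mathbb R^n\subset\operatorname{ran}J_k\subset\mathcal W_k^\perp. \tag{13}$$

This holds for $k=0$. Given (13), the vector $P_k\widetilde Mz_k=z_k+P_k(\widetilde M-I)z_k$ lies in $\operatorname{ran}J_k$. Moreover,

$$\|P_kM'z_k\|\ge z_k^TM'z_k/\|z_k\|\ge\tfrac34\lambda_-\|z_k\|.$$

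So the distance $\tau_k$ from $w_k$ to $\operatorname{ran}J_k$ is at most $2\xi$.

Write $w_k=\sigma_kJ_ku_k-\tau_ka_k$, where $u_k$ and $a_k$ are unit vectors and $a_k\in\mathcal W_k^\perp$ is orthogonal to $\operatorname{ran}J_k$. If $\tau_k=0$, choose any such $a_k$; one exists because $r\ge N$. By (13), $a_k\perp\mathbb R^n$. Define $J_{k+1}$ by (6) and put $e_{k+1}=Q_ke_k$. Lemma 2.3 gives (13) for $k+1$.

The step is $s_k=-(1-\tau_k)u_ku_k^Te_k$. It is a negative multiple of $u_k$, since $\sigma_ku_k^Te_k=w_k^Tz_k>0$. The vector $u_k$ is a positive multiple of $J_k^TM'z_k$, and (8) gives

$$\|J_k^TM'z_k-M_ke_k\|\le(4k\lambda_++\lambda_-)\xi\|e_k\|\le4N\lambda_+\xi\|e_k\|.$$

By (5), $\|u_k-u_k^*\|\le8N\kappa\xi$. Hence $\Delta_k\le(\tau_k+\|u_k-u_k^*\|)\|e_k\|\le10N\kappa\xi\|e_k\|$. □

**Remark 1** In Theorem 3.1, suppose that at most $r$ eigenvalues of $M$ exceed some $\beta\ge1$. By Weyl's inequalities, all but the $r$ largest eigenvalues of $M'$ lie in $[\lambda_-/2,3\beta/2]$. Multiplying a Chebyshev polynomial by one linear factor per outlier gives

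$$\|e_{r+j}\|\le2\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^j\|e_0\|,\qquad\kappa'=3\beta/\lambda_-,\quad r+j\le N.$$

Each large outlier costs one step. This is the kind of bound that fails for computed CG [8].

We next bound the delay for an arbitrary initial matrix. Let $\nu_1\ge\dots\ge\nu_n$ be the numbers $|1-1/\lambda_i|$, and put $\nu_j=0$ for $j>n$.

**Theorem 3.3** *Let $e_0,\dots,e_N$ be a $\delta$-run with $\rho=400N^2\kappa^4\delta\le1/N$. Then*

$$\|e_N\|\le\|e_0\|\prod_{j=1}^N(\nu_j+\rho).$$

*In particular, if $N=n+r$ with $r\ge0$, then $\|e_N\|\le3D\rho^r\|e_0\|$.*

*Proof* We apply Moret's determinant argument [20] to the matrix of Theorem 3.1. We have

$$\|(M')^{-1}-\widetilde M^{-1}\|\le2\|E\|/\lambda_-^2\le\rho. \tag{14}$$

So the $j$th singular value of $G=I-(M')^{-1}$ is at most $\nu_j+\rho$. Assume $e_N\ne0$ and put

$$v_j=\frac{\|z_{j+1}\|\,w_j-c_jz_{j+1}/\|z_{j+1}\|}{\|z_j\|},\qquad0\le j<N.$$

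This is a unit vector in $\operatorname{span}\{z_j,z_{j+1}\}$. It is orthogonal to $z_j$ and $\mathcal W_j$, hence to $z_0,\dots,z_j$. The vectors $v_j$ are therefore orthonormal.

By (12), $(M')^{-1}w_j\in\operatorname{span}\{z_0,\dots,z_j\}$. So the matrix $(v_i^TGw_j)$ is triangular, with diagonal entries $\|z_{j+1}\|/\|z_j\|$. Its determinant $\|e_N\|/\|e_0\|$ is at most the product of the $N$ largest singular values of $G$. For $N\ge n$, we have $\prod_{j\le n}(\nu_j+\rho)\le(1+\rho)^nD\le3D$. □

When $D=1$, no extra step is needed, and no smallness assumption either.

**Theorem 3.4** *Suppose $H_0\succeq\frac12A^{-1}$. Every run $e_0,\dots,e_N$ with defects at most $\Delta$ satisfies, in the original coordinates,*

$$|g_N^Ts_j|\le500N^3\kappa^4\Delta\,\|s_j\|_A\qquad(0\le j<N).$$

*If $N=n$, then also $\|x_n-x^*\|_A\le500n^3\kappa^4\Delta$.*

*Proof* The first assertion is a bound on $|u_j^Te_N|$. We always have $\|e_{k+1}\|\le\|e_k\|+\Delta$. So both assertions hold if $\|e_k\|\le400N^3\kappa^4\Delta$ for some $k<N$. Otherwise the run is a $\delta$-run with $\rho\le1/N$, and we use the objects from the proof of Theorem 3.1.

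I. *The added coordinates stay small.* Let $\Gamma$ be the orthogonal projector onto these coordinates. Then $\Gamma z_0=0$ and $\Gamma(M'-I)=\Gamma E$.

Fix $1\le k\le N$. Let $T$ be the $k\times k$ symmetric tridiagonal Lanczos matrix of $M'$ for the starting vector $(M')^{1/2}z_0$. Let $\chi_j$ be the characteristic polynomial of its leading block of order $j$, and $\theta_j$ that of its trailing block of order $k-j-1$. The standard relation between CG and Lanczos [21] gives $z_j=\chi_j(M')z_0/\chi_j(0)$ for $j\le k$.

In $\det(xI-T)$, replace $x$ by 1 in one diagonal entry at a time, starting from the last. This gives the identity (compare [22])

$$\chi_k(x)-\chi_k(1)=(x-1)\sum_{j<k}\chi_j(x)\theta_j(1).$$

Substitute $M'$ for $x$, apply the result to $z_0$, and multiply by $\Gamma/\chi_k(0)$:

$$\Gamma z_k=\sum_{j<k}\frac{\chi_j(0)\theta_j(0)}{\chi_k(0)}\cdot\frac{\theta_j(1)}{\theta_j(0)}\;\Gamma Ez_j. \tag{15}$$

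By (14) and $\lambda_-\ge\frac12$, every eigenvalue $\mu$ of a principal block of $T$ satisfies $0<1/\mu\le2+\rho$. The first fraction in (15) is, up to sign, a diagonal entry of $T^{-1}$, so its modulus is at most 3. The second is a product of fewer than $N$ factors $1-1/\mu$, each of modulus at most $1+\rho$. Its modulus is also at most 3. From (11) and $\lambda_+\le\kappa$ we obtain

$$\|\Gamma z_k\|\le\Omega:=288(N\kappa)^{5/2}\Delta\qquad(k\le N).$$

II. *Orthogonality.* Put $q_j=Q_{j+1}\cdots Q_{N-1}e_N$ and $\zeta_j=a_j^Tz_N$. By (6), $\zeta_j=\sigma_ju_j^Tq_j$. Also

$$e_N-q_j=\sum_{i>j}(1-\tau_i)(u_i^Tq_i)u_i.$$

As $|\tau_i|\le\frac12$, both $1/\sigma_i$ and $(1-\tau_i)/\sigma_i$ are at most $\sqrt3$. Hence

$$|u_j^Te_N|\le\sqrt3\sum_i|\zeta_i|\le\sqrt{3N}\,\Omega\le500N^3\kappa^4\Delta.$$

III. *Termination.* Let $N=n$ and $e_n\ne0$. The nonzero $M'$-orthogonal vectors $z_0,\dots,z_n$ span a space of dimension $n+1$. This space contains a unit vector $v=\sum_j\gamma_jz_j/\|z_j\|$ whose first $n$ coordinates vanish. By $M'$-orthogonality,

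$$\tfrac12\lambda_-\|\gamma\|^2\le v^TM'v\le\tfrac32\lambda_+.$$

Since $\Gamma z_0=0$ and $\|z_j\|\ge\|e_n\|$, we get $1=\|\Gamma v\|\le\sqrt{3n\kappa}\,\Omega/\|e_n\|$. Thus $\|e_n\|\le500(n\kappa)^3\Delta$. □

**Theorem 3.5** *There is an absolute constant $C$ for which the following statements hold.*

*(i) In situation (F) with $H_0\succeq\frac12A^{-1}$, some computed iterate with $k\le n$ satisfies*

$$\|x_k-x^*\|_A\le(2nK)^C\,\mathrm{eps}\,R.$$

*(ii) In situation (F) with any $H_0$, and for any $r\ge1$, some computed iterate with $k\le n+r$ satisfies*

$$\|x_k-x^*\|_A\le(2(n+r)K)^C\,(D\,\mathrm{eps}^r)^{1/(r+1)}R.$$

*(iii) In situation (N) with $H_0\succeq\frac12A^{-1}$, either the method reaches $x^*$ before step $n$ or*

$$\|x_n-x^*\|_A\le(2n\kappa)^CL\,\|x_0-x^*\|_A^2.$$

*Proof* Take $N=n$ in (i) and (iii), and $N=n+r$ in (ii). Suppose first that some iterate with $k<N$ reaches the threshold in Lemma 2.2. Then all three claims follow, using $\mathrm{eps}\le(D\,\mathrm{eps}^r)^{1/(r+1)}$ in (ii) and $\|e_n\|\le\sqrt3\|e_k\|$ in (iii).

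Otherwise all defects are at most a polynomial multiple $\Delta$ of $\omega$, and Theorem 3.4 gives (i) and (iii). For (ii), let $\mu=\min_{k\le N}\|e_k\|$. We are done if $\mu\le400N^3\kappa^4\Delta$. If not, Theorem 3.3 with $\delta=\Delta/\mu$ gives $\mu^{r+1}\le3DR(400N^2\kappa^4\Delta)^r$. □

**Remark 2** We have $D\le K^{2n}$. Taking $r=n$ in (ii), a mantissa of $O(\log(2nK/\varepsilon))$ bits suffices to reach the error $\varepsilon R$ within $2n$ steps, for every $H_0$ allowed in (F). If $H_0\succeq\frac12A^{-1}$, then $n$ steps suffice.

## 4 Sharpness and comparison with the Dai–Kou method

Call a pair $(X,z)$ of order $m$ *generic* if $\mathcal E_{m-1}(X,z)>0$. Equivalently, the eigenvalues $\mu_i$ of $X$ are distinct and the components $z^i$ of $z$ in an orthonormal eigenbasis are nonzero.

Put $\ell_i=\prod_{j\ne i}\mu_j/(\mu_j-\mu_i)$. For $\deg p<m$, the condition $p(0)=1$ reads $\sum_i\ell_ip(\mu_i)=1$. The Cauchy–Schwarz inequality gives

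$$\mathcal E_{m-1}(X,z)^{-2}=\sum_i(\ell_i/z^i)^2, \tag{16}$$

and the minimizing vector $p(X)z$ has components $\mathcal E_{m-1}^2\,\ell_i/z^i$.

**Theorem 4.1** *Let $(M,e_0)$ be generic, $n\ge2$ and $\lambda_{\max}<1$. Consider the run whose only defect is an error $t$ in the length of the first step. Then*

$$\lim_{t\to0}\frac{\|e_n\|}{|t|}\ge\Big(\frac1{\lambda_{\max}}-1\Big)^{n-1}.$$

*Consequently, for $0<c<\frac12$, the condition $H_0\succeq cA^{-1}$ implies no bound $\|e_n\|\le p(n,\kappa)\Delta$ with a polynomial $p$.*

*Proof* For small $t$, the matrix $M_1$ does not depend on $t$. It has eigenvalue 1 on $u_0$ and eigenvalues $\mu_1,\dots,\mu_{n-1}\le\lambda_{\max}$ on $u_0^\perp$. The later steps are exact, so $\|e_{k+1}\|=\mathcal E_k(M_1,e_1)$ by Theorem 3.1 with $\delta=0$.

For $t=0$ we have $e_1\in u_0^\perp$ and $e_{n-1}\ne0$. Hence the restriction of $(M_1,e_1)$ to $u_0^\perp$ is generic. For $t\ne0$, the vector $e_1$ gains a component of size $|t|$ along $u_0$. By (16),

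$$\|e_n\|^{-2}=\text{const}+t^{-2}\prod_{i<n}(1/\mu_i-1)^{-2}.$$

This proves the inequality. For the last assertion, take $n$ distinct eigenvalues in $[c,c']$ with $c<c'<\frac12$. Then $\kappa\le1/c$, while the limit grows exponentially in $n$. □

**Theorem 4.2** *Let $(M,e_0)$ be generic and $\lambda_{\max}\le\frac12$. Let $r\ge1$, $N=n+r-1$ and $0<\delta\le1$. There is a $\delta$-run with*

$$\|e_N\|\ge\frac12\min\Big\{(1-\lambda_{\max})^r\,\mathcal E_{n-1}(M,e_0),\ \ D\Big(\frac\delta{360N\kappa^2}\Big)^r\|e_0\|\Big\}.$$

*Proof* Here $\lambda_+=1$ and $\lambda_-=1/\kappa$. Put $h=\delta/(40N\kappa^2)$ and

$$X=M\oplus\operatorname{diag}(1+jh/r)_{j=1}^r,\qquad z=\Big(\sqrt{1-h^2}\,e_0,\ \frac{h\|e_0\|}{\sqrt r}(1,\dots,1)\Big).$$

A plane rotation $U$ with $\|U-I\|\le\sqrt2h$ maps $z$ to $z_0$. Then $\|UXU^T-\widetilde M\|\le4h$. Theorem 3.2 with $\xi=4h\kappa$ provides a $\delta$-run with $\|e_N\|=\mathcal E_N(X,z)$.

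Apply (16) to $(X,z)$. The eigenvalues of $M$ contribute at most

$$(1-h^2)^{-1}(1-\lambda_{\max})^{-2r}\,\mathcal E_{n-1}(M,e_0)^{-2}.$$

For the added eigenvalues, the inequality $r^r/r!\le\exp(r-1)$ gives

$$\sum_{j=1}^r|\ell_{n+j}|\le\frac1D\Big(\frac{(1+h)r}h\Big)^{r-1}\sum_{j=1}^r\frac1{(j-1)!\,(r-j)!}\le\frac1D\Big(\frac6h\Big)^{r-1}.$$

Since $\sqrt r\le(3/2)^{r-1}$, they contribute at most $\big(9D(h/9)^r\|e_0\|\big)^{-2}$. Adding the two contributions proves the claim. □

**Remark 3** Fix a generic problem, replace $H_0$ by $\theta H_0$, and let $\theta\to0$ with $\delta=\theta^p$, $p>4$. The exact iterates do not depend on $\theta$, while $\kappa$ and $D$ have orders $\theta^{-1}$ and $\theta^{-n}$. If $1\le r<n/(p+2)$, Theorem 4.2 gives runs whose error at step $n+r-1$ stays bounded away from zero. If $r>n/(p-4)$, Theorem 3.3 shows that the error at step $n+r$ tends to zero for all $\delta$-runs. So, up to one step at each end, the worst-case delay lies between $n/(p+2)$ and $n/(p-4)$.

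For CG the amplification involves every eigenvalue, and not only the point 1. The following first-order formula is in the spirit of Paige's theory [6]. The invariant in its proof is of the type known for the discrete Neumann system [23].

**Proposition 4.3** *Let $H_0=I$, $n\ge3$, and let $(M,e_0)$ be generic. Let $w$ be orthogonal to $e_0$ and $Me_0$. There are first steps $s_0=s_0^*+tw+O(t^2)$ such that the method (3), continued exactly from the step taken and with exact line searches, gives*

$$e_n^i=-t\,w^i\,\frac{(e_0^i)^2}{\|s_0^*\|^2}\prod_{j\ne i}\Big(1-\frac{\lambda_i}{\lambda_j}\Big)+O(t^2),\qquad i=1,\dots,n.$$

*Proof* The equations $e^T(e_0-e)=0$ and $e^TMe_0=0$ define a sphere through the exact first iterate. Its tangent space there is $\{e_0,Me_0\}^\perp$. Choose a smooth curve $e_1(t)$ on the sphere with derivative $w$. Put $p_0=(e_0-e_1)/\|e_0-e_1\|^2$, $q_k=e_k^TMe_k$ and

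$$e_{k+1}=e_k-p_k/\|p_k\|^2,\qquad p_{k+1}=p_k+Me_{k+1}/q_{k+1}. \tag{17}$$

Then $p_k^Te_k=1$ and $p_k^Te_{k+1}=0$.

If $e_k^TMe_{k+1}=0$, then $p_{k+1}\perp p_k$. It follows that $e_{k+2}\perp p_k,p_{k+1}$, and so $e_{k+1}^TMe_{k+2}=0$. By induction, successive directions are conjugate. With exact line searches, this condition determines the coefficient in (3). Thus (17) is the method in question.

For $x$ outside the spectrum of $M$, let $S=(xI-M)^{-1}$ and

$$\alpha=e^TMSe,\quad\beta=p^TSp,\quad\gamma=e^TSp,\qquad\mathcal I(e,p)=\alpha\beta-x\gamma^2+\gamma.$$

Use $MS=xS-I$, and write $h=\|p\|^{-2}$ and $q=e^TMe$. The two updates in (17) act as

$$(\alpha,\gamma)\mapsto(\alpha-2hx\gamma+h+h^2x\beta,\ \gamma-h\beta),$$

$$(\beta,\gamma)\mapsto\Big(\beta+\frac{2x\gamma-1}q+\frac{x\alpha}{q^2},\ \gamma+\frac\alpha q\Big).$$

Both preserve $\mathcal I$.

Put $p_{-1}=p_0-Me_0/q_0$. This vector is orthogonal to $e_0$ and equals $-tw/\|s_0^*\|^2+O(t^2)$. Hence $\mathcal I(e_0,p_{-1})=\mathcal I(e_n,p_{n-1})$. All these vectors are smooth in $t$, and $e_n=0$ at $t=0$. Differentiating there gives

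$$-e_0^TSw/\|s_0^*\|^2=\dot e_n^TSp_{n-1}.$$

At $t=0$, the vector $p_{n-1}=e_{n-1}/\|e_{n-1}\|^2$ has components $\ell_i/e_0^i$, by the statement following (16). Comparing residues at $x=\lambda_i$ gives the formula. □

For example, take distinct $\lambda_1,\dots,\lambda_{n-1}\in[1,\frac43]$ with $\lambda_1=1$ and $\lambda_2=\frac43$, and let $\lambda_n=4$. Let $e_0=(1,\dots,1)$ and $w=(8,-9,0,\dots,0,1)$. To first order, the Dai–Kou method amplifies its one defect by at least $2^{n-1}/(13n)$. On the same problem $\kappa=4$, and Theorem 3.4 bounds the amplification of arbitrary defects by BFGS by $O(n^3)$.

## 5 Conclusions

On a quadratic, small local errors act on BFGS as a small perturbation of the spectrum of $H_0A$ together with one extra cluster at 1. If $H_0\succeq\frac12A^{-1}$, this cluster is harmless: orthogonality and $n$-step termination hold up to a polynomial multiple of the errors. Otherwise termination can be delayed, by an amount governed by $\log D/\log(1/\delta)$. This supports the use of quasi-Newton subspace iterations in [1, 3]. It also shows that the scale of $H_0$, which has no effect on the exact iterates, matters in finite precision.

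The analysis has three limits. The polynomial factors are not optimized, and they are too large to predict double precision behavior on very ill-conditioned problems. The lower bounds concern worst-case defects rather than a particular rounding rule. L-BFGS is covered only until it first discards a pair.
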